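# On reasoning by cases without contraposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the argument system of Roos, a conflict is resolved by defeating a least preferred last rule, and no rule is used in contraposition. Its version for reasoning by cases can leave consistent premises without an extension. *Is this a defect of the construction, or the price of reasoning by cases?*

We study all systems whose conclusions depend only on the preference order and on the truth values of the antecedents and consequents in the cases allowed by the premises. We assume consistency, the closure property *Exclusive Or*, that a preferred rule wins a direct conflict, and that a rule plays no role once its antecedent and consequent are both decided. The argument system also ignores three other kinds of rules: those with a known consequent, a refuted antecedent, or a refuted consequent. For finite propositional theories whose premises mention all atoms, we prove that:

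(*i*) no such system ignores all three kinds;

(*ii*) a system that ignores two kinds draws at most the conclusions of Brewka's preferred subtheories, with every rule $a\leadsto c$ read as $a\to c$, as $c$, or as $a\wedge c$, depending on the two kinds;

(*iii*) if it also satisfies *Cautious Monotony*, it draws at least the conclusions given by the model order of Geffner and Pearl for the same reading;

(*iv*) both bounds are attained, and they coincide exactly on interval orders.

In particular, a cautiously monotonic system of this type that ignores the first two kinds must use its rules in contraposition.

*Key words:* argumentation, defeasible rules, reasoning by cases, contraposition, preferred subtheories.

## 1. Introduction

A defeasible rule is usually given a direction. It supports its consequent when its antecedent is believed, and says nothing about its antecedent when its consequent turns out to be false (Reiter 1980; Roos 2000). Systems of this type have difficulty with disjunctions, since they cannot derive $c$ from $a\vee b$ and the rules $a\leadsto c$ and $b\leadsto c$. Replacing rules by defeasible material implications (Poole 1988; Brewka 1989) removes the difficulty, but it removes the direction as well. Several authors have therefore tried to combine directed rules with reasoning by cases (Moinard 1994; Roos 1998, 2000; Beirlaen et al. 2017).

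In the system of Roos (2000), the direction of a rule has a precise effect: only the *last* rules of an argument for an inconsistency can be defeated. Roos adds special rules that generate cases, and proves the closure property Exclusive Or. We will see that the resulting system need not have an extension, even with only two rules and no preferences. One might hope that another construction does better. We therefore ask: *which consistent ways of reasoning by cases are compatible with the way in which the argument system resolves conflicts?*

An example shows where the difficulty lies. Let $a\leadsto c$ be preferred to both $\top\leadsto p$ and $\top\leadsto q$, and consider four cases.

$$
\begin{array}{c|cccc}
w_1 & a & \neg c & p & q\\
w_2 & a & c & \neg p & \neg q\\
w_3 & \neg a & c & p & \neg q\\
w_4 & \neg a & \neg c & p & q
\end{array}
$$

If the premises leave only $w_1$ and $w_2$, the preferred rule wins and $w_1$ is eliminated. If they leave $w_2$ and $w_3$, then $c$ is a fact and the rule for $p$ eliminates $w_2$. If they leave $w_3$ and $w_4$, then $a$ is false and the rule for $q$ eliminates $w_3$. None of these verdicts uses contraposition.

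Now let the premises allow all four cases. By Exclusive Or, only $w_4$ can remain. By Cautious Monotony, this is still so when the premises allow just $w_1$ and $w_4$. Hence $\neg a$ follows from $\neg c\wedge p\wedge q$.

This paper turns the example into a classification. Under the postulates listed in the abstract, a system must give up one of three principles that the argument system satisfies. If it keeps the other two and satisfies Cautious Monotony, then all its conclusions are determined whenever the preference relation is an interval order. For arbitrary partial orders we determine the strongest and the weakest system.

Section 2 recalls the argument system and determines what its reasoning by cases computes. Section 3 states the postulates and the impossibility result. Section 4 gives the classification, and Section 5 draws its consequences for last rules and contraposition. Section 6 compares the results with earlier work, and Section 7 concludes. The proofs are collected in Appendix A.

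## 2. The argument system

A *theory* $\langle\Sigma,D,\succ\rangle$ consists of a finite consistent set $\Sigma$ of propositions, a finite set $D$ of rules $r=(a_r\leadsto c_r)$ between propositions, and a strict partial order $\succ$ on $D$. If $r\succ s$, then $r$ is *preferred* to $s$, and $s$ is *below* $r$. Roos also allows rules that undercut other rules. We do not need them, and our results apply to a richer system through its restriction to the theories just described.

We recall the construction of Roos (2000), in its revised version of 2022. A premise is an argument for itself. A union of arguments is an argument for every logical consequence of what its members support, and its last rules are those of its members. Applying $r$ to an argument for $a_r$ gives an argument for $c_r$ whose only last rule is $r$.

Let $r$ be a $\succ$-minimal last rule of an argument for $\bot$. Removing this application of $r$, while keeping the argument for $a_r$, gives an *argument for the defeat of $r$*. A *set of defeated rules* is a set $\Omega$ that contains exactly the rules whose defeat has an argument using no rule of $\Omega$. Arguments that use no rule of $\Omega$ are *valid*, and the propositions they support form an *extension*. A proposition is believed if it belongs to all extensions.

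Cases are generated by additional rules, called *hypotheses*. These lead from $\alpha\vee\beta$ to $\alpha\wedge\neg\beta$, to $\alpha\wedge\beta$, or to $\neg\alpha\wedge\beta$. They are mutually unranked and below every rule of $D$. A hypothesis may be applied to an argument for $\alpha\vee\beta$ only if the atoms of $\alpha\vee\beta$ occur in the premises and consequents on which that argument ends.

The restriction on atoms separates a question that the premises raise from one that they do not mention. To make our results independent of this distinction, we impose requirements only where it disappears.

**Definition 1.** A theory is *explicit* if every atom of $D$ occurs in $\Sigma$. A *case* of an explicit theory is a model of $\Sigma$ over the atoms of $\Sigma$.

The *status* $w(r)\in\{11,01,00,10\}$ of a rule $r$ in a case $w$ is the pair of truth values of $a_r$ and $c_r$. The function $r\mapsto w(r)$ is the *profile* of $w$.

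So a rule with status $11$ is fulfilled, and one with status $10$ is violated.

**Proposition 1.** *With hypotheses, the extensions of an explicit theory are the deductive closures of those cases $w$ for which there is no pair of a case $x$ and a rule $r\in D$ such that*

- *$w(r)=10$ and $x\models c_r$; and*
- *$x\models c_s$ for every $s\in D$ with $w(s)=11$ and $r\not\succ s$.*

**Example 1.** Take two unranked rules on distinct atoms. Let the premises allow two cases, with profiles $(10,01)$ and $(01,10)$. Each case excludes the other, so there is no extension.

## 3. Postulates for reasoning by cases

The condition in Proposition 1 mentions only profiles and preferences. We take this as our general notion of a system.

**Definition 2.** A *case system* divides the cases of every explicit theory into *retained* and *eliminated* ones. Whether a case is retained depends only on its profile, the set of profiles of all cases, and the order $\succ$. It does not depend on the names of the rules.

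For given $D$ and $\succ$, we write $\Sigma\mid\!\sim\eta$ if every retained case entails $\eta$. Inconsistent premises are taken to yield every proposition.

From now on $D$ carries its order with it. Every nonempty set $X$ of profiles on a finite ordered set $D$ belongs to some explicit theory. It suffices to take distinct atoms for all antecedents and consequents, and to take as premise the full disjunctive normal form $[X]$ of $X$. A case system is therefore the same as a function
$$f(D,X)\subseteq X$$
that commutes with order isomorphisms.

We consider four postulates. The second and third are closure properties studied by Roos, here restricted to explicit theories. The symbol $\veebar$ denotes exclusive disjunction.

*Consistency.* $f(D,X)\neq\emptyset$.

*Exclusive Or.* If $\Sigma\cup\{\varphi\wedge\neg\psi\}\mid\!\sim\eta$ and $\Sigma\cup\{\neg\varphi\wedge\psi\}\mid\!\sim\eta$, then $\Sigma\cup\{\varphi\veebar\psi\}\mid\!\sim\eta$.

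*Cautious Monotony.* If $\Sigma\mid\!\sim\varphi$ and $\Sigma\mid\!\sim\eta$, then $\Sigma\cup\{\varphi\}\mid\!\sim\eta$.

*Preference.* Let $w$ and $x$ take only the statuses $11$ and $10$. Suppose that some rule $r$ with $w(r)=10$ and $x(r)=11$ is preferred to every rule $s$ with $w(s)=11$ and $x(s)=10$. Then $w\notin f(D,\{w,x\})$.

Preference concerns only the simplest conflicts. There are two profiles, all antecedents are facts, and one rule is preferred to every rule on the other side. For a single rule, it says that an applicable and unopposed rule is applied.

The closure properties translate into familiar conditions on choice functions (Chernoff 1954; Aizerman & Malishevski 1981; Lehmann 2001).

**Proposition 2.** *For a case system, Exclusive Or is equivalent to (1) and Cautious Monotony is equivalent to (2), where $\emptyset\neq Y\subseteq X$:*
$$f(D,X)\cap Y\subseteq f(D,Y),\tag{1}$$
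$$\text{if } f(D,X)\subseteq Y,\text{ then } f(D,Y)\subseteq f(D,X).\tag{2}$$

It remains to say which rules may influence the outcome.

**Definition 3.** A rule is *settled* in $X$ if it has the same status in all members of $X$. It is *idle* in $X$

- *of kind K*, if its consequent is known: its statuses lie in $\{11,01\}$;
- *of kind A*, if its antecedent is refuted: its statuses lie in $\{01,00\}$;
- *of kind R*, if its consequent is refuted: its statuses lie in $\{00,10\}$.

A case system *ignores* a class of rules if deleting such a rule from a theory never changes the retained cases. The order between the remaining rules is kept.

A case system is *regular* if it satisfies Consistency, Exclusive Or and Preference, and ignores settled rules.

A rule of kind K has nothing to add, and a rule of kind A cannot be applied. Ignoring kind R expresses the direction of a rule. When a consequent contradicts the facts, that rule is defeated, and the rules that lead to its antecedent are left alone.

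By Proposition 1, the system with hypotheses is a case system that satisfies (1) and Preference. It also ignores all idle rules, including the settled ones. Indeed, an idle rule cannot be the rule $r$ of that proposition, and it imposes no condition as a rule $s$. Of the requirements for regularity, only Consistency fails. No modification can restore it while keeping the other properties.

**Theorem 1.** *No regular case system ignores all three kinds of idle rules.*

The contradiction already arises for four rules that share no atoms, however they are ordered.

## 4. Three readings of a rule

We now give up as little as possible, and ignore two of the three kinds. The kinds are the edges of a path through the four statuses:
$$11\;\overset{K}{\longleftrightarrow}\;01\;\overset{A}{\longleftrightarrow}\;00\;\overset{R}{\longleftrightarrow}\;10 .$$
Call the edges of the two ignored kinds *free*. Removing the third edge splits the path in two. Put $\tau(\sigma)=1$ if the status $\sigma$ lies in the part containing $11$, and $\tau(\sigma)=0$ otherwise. We call the truth function $\tau$ the *reading* that belongs to the two kinds.

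| Ignored kinds | Statuses with $\tau=1$ | Reading of $a\leadsto c$ |
|---|---|---|
| K and A | $11,\ 01,\ 00$ | $a\to c$ |
| K and R | $11,\ 01$ | $c$ |
| A and R | $11$ | $a\wedge c$ |

The postulates do not say that a system treats a rule as its reading. For instance, they say nothing directly about a rule that takes three or four statuses in $X$. Nevertheless, the reading will turn out to control the system.

**Definition 4.** A *listing* of $D$ is an enumeration in which $r$ precedes $s$ whenever $r\succ s$.

Compare a profile $x$ with a profile $w$. A rule $r$ is a *gain* if $\tau(x(r))>\tau(w(r))$, and a *loss* if $\tau(x(r))<\tau(w(r))$. We say that $x$ *beats* $w$ in a listing if some gain precedes all losses. Define
$$
\begin{aligned}
\mathit{Lex}_\tau(D,X)&=\{w\in X\mid \text{in some listing, no } x\in X \text{ beats } w\},\\
\mathit{Opt}_\tau(D,X)&=\{w\in X\mid \text{no } x\in X \text{ beats } w \text{ in every listing}\}.
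\end{aligned}
$$

Clearly $\mathit{Lex}_\tau\subseteq\mathit{Opt}_\tau$. Both constructions are known. The first retains the models of the preferred subtheories of Brewka (1989), formed from the readings of the rules. The second retains the best models in the order of Geffner and Pearl (1992), in which $x$ improves on $w$ if there is a gain and every loss is below a gain.

The first bound says that no system concludes more than preferred subtheories do. It does not require Cautious Monotony.

**Theorem 2.** *Let $f$ be a regular case system that ignores two kinds of idle rules, and let $\tau$ be their reading. Then for all $D$ and $X$,*
$$\mathit{Lex}_\tau(D,X)\subseteq f(D,X).$$
*If only the statuses $11$ and $10$ occur in $X$, the three readings agree, and the inclusion holds for every regular case system.*

The proof starts from a single elimination that violates the bound. It builds a larger theory in which every case is eliminated, either by a copy of that elimination or by Preference.

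The second bound generalizes the example of the introduction.

**Theorem 3.** *Let $f$ be a regular case system that satisfies Cautious Monotony and ignores two kinds of idle rules, and let $\tau$ be their reading. Then for all $D$ and $X$,*
$$f(D,X)\subseteq\mathit{Opt}_\tau(D,X).$$

Neither bound can be improved. Recall that $\succ$ is an *interval order* if the sets $\{s\mid r\succ s\}$, for $r\in D$, are totally ordered by inclusion (Fishburn 1970). The empty order, linear orders and orders given by numerical ranks are examples.

**Theorem 4.** *Let $\tau$ be one of the three readings.*

(a) *$\mathit{Lex}_\tau$ and $\mathit{Opt}_\tau$ are regular case systems. Both satisfy Cautious Monotony and ignore the two kinds that belong to $\tau$.*

(b) *$\mathit{Lex}_\tau(D,X)=\mathit{Opt}_\tau(D,X)$ for all $X$ if and only if the order on $D$ is an interval order.*

**Corollary 1.** *Consider the regular case systems that satisfy Cautious Monotony and ignore two kinds of idle rules. They have exactly three different restrictions to theories with an interval order, one for each reading.*

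## 5. Last rules and contraposition

Each reading brings an inference that a directed rule was meant to exclude.

**Corollary 2.** *Let a regular case system satisfy Cautious Monotony, and let $D=\{a\leadsto c\}$, where $a$, $c$ and $e$ are distinct atoms.*

- *If the system ignores K and A, then $\{\neg c,\ a\vee e\}\mid\!\sim\neg a$.*
- *If it ignores K and R, then $\{\neg a,\ c\vee e\}\mid\!\sim c$.*
- *If it ignores A and R, then $\{c,\ a\vee e\}\mid\!\sim a$.*

The second system applies a rule whose antecedent is false, and the third affirms the consequent. The first, which contraposes, is the only plausible one.

Roos asks whether it is enough to defeat a last rule when rules do not contrapose. For regular systems that ignore K and A, the answer is negative even without Cautious Monotony.

**Corollary 3.** *Let a regular case system ignore K and A. Take the rules $a\leadsto b$ and $b\leadsto c$ and the premises $\{a,\ \neg c,\ b\vee e\}$, on distinct atoms. Unless the first rule is preferred to the second, $b$ is not believed.*

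Here $b\leadsto c$ is the only last rule of the argument for the inconsistency. Yet the system must retain a case in which the earlier rule fails. Geffner (1994) permits such a break inside a chain for causal rules. Under our postulates it cannot be reserved for them.

Theorem 2 also excludes automatic accrual of reasons in every regular system. Let all antecedents be facts, let $c$ be undecided, and let any number of unranked rules for $c$ oppose one rule for $\neg c$. Some listing starts with the latter rule, so $c$ is not believed. Accrual has to be written into the theory, as Roos proposes.

**Example 2.** Roos motivates his treatment of cases by a legal example. John has injured someone, and exactly one of John and Paul was dragged into the fight. The premises are $\mathit{injury}$ and $\mathit{john}\veebar\mathit{paul}$, and the rules are
$$r_1:\mathit{john}\leadsto\mathit{defense},\qquad r_2:\mathit{injury}\leadsto\mathit{punish},\qquad r_3:\mathit{defense}\leadsto\neg\mathit{punish},$$
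with $r_3\succ r_2$. The intended outcome leaves $\mathit{punish}$ open.

Make the theory explicit by adding tautologies in $\mathit{defense}$ and $\mathit{punish}$. Let $w$ be the case with $\mathit{john}$, $\mathit{defense}$ and $\neg\mathit{punish}$. Let $x$ be the case with $\mathit{paul}$, $\neg\mathit{defense}$ and $\mathit{punish}$. Proposition 1 retains both.

Every system covered by Theorem 3, however, decides the matter. Under the reading $a\to c$, the case $x$ satisfies all three rules, so John is punished. Under the other two readings, $w$ gains $r_3$ and loses at most $r_2$ against any case with $\mathit{punish}$, so John is not punished.

Contraposition can be avoided by weakening the assumptions of Corollary 2 in any of three ways.

**Proposition 3.** *For each of the following descriptions there is a system that does not derive $\neg a$ from $\{\neg c,\ a\vee e\}$ and the rule $a\leadsto c$.*

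(a) *It is regular and ignores K and A.*

(b) *It is regular, ignores K and A, and satisfies Cautious Monotony on theories without preferences.*

(c) *It is regular, ignores A, and satisfies Cautious Monotony.*

*The system for (c) also leaves $\mathit{punish}$ open in Example 2.*

Part (b) shows that preferences are essential to the result, although Corollary 2 mentions none.

## 6. Related work

Proposals for reasoning by cases with directed rules change the notion of disjunction (Gelfond et al. 1991), the notion of extension (Moinard 1994; Roos 1998), or the construction of arguments (Roos 2000, 2022; Beirlaen et al. 2017; van Berkel et al. 2024). These papers each develop a particular system. Beirlaen et al. leave the interaction of cases and priorities for future work. We do not claim that each of these proposals is a case system. Our results say which combinations of properties no proposal can have, and what the remaining combinations imply.

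Kraus et al. (1990) show that system **P** passes from $a\mid\!\sim c$ to $\top\mid\!\sim a\to c$. This does not give $\neg c\mid\!\sim\neg a$. That step follows from Rational Monotony when $c$ is not already believed. Theorem 3 does not assume Rational Monotony, and obtains contraposition from the interaction of a rule with less preferred rules.

The proof of Theorem 1 is a Condorcet cycle. Its premises make four unrelated rules behave like a set of conditionals that is inconsistent in the sense of Adams (1975). Poole (1991) obtains other impossibility results from the lottery paradox.

Doyle and Wellman (1991) apply Arrow's theorem to defaults, and Andréka et al. (2002) characterize priority operators by Arrow-like conditions. These are the closest predecessors of our classification. They start with a preference relation on models for each default, and require the result to be a preference relation. We assume neither. The three readings are derived from the postulates, and the retained cases need not be determined by pairwise comparisons.

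In database repair, $\mathit{Lex}$ and $\mathit{Opt}$ correspond to the completion-optimal and globally optimal repairs of Staworko et al. (2012). Bienvenu and Bourgaux (2020) relate optimal repairs to argumentation. Staworko et al. postulate that extending the priority relation can only remove repairs. Given the outcome for total priorities, that postulate directly yields a bound like the one in Theorem 2. We assume no relation between different orders on the same rules. Its place is taken by Lemma 1 in the appendix. That lemma was suggested by the ordering property of finite partial orders in Ramsey theory (Paoli et al. 1985), but its proof is independent of it.

## 7. Conclusion

The loss of extensions in Roos's reasoning by cases cannot be repaired by a case system that keeps Exclusive Or, Preference and his treatment of idle rules. A regular system must let at least one kind of idle rule influence its conclusions. If it ignores the other two, it concludes no more than preferred subtheories do under one of three readings. With Cautious Monotony it concludes at least what the order of Geffner and Pearl gives, and on interval orders it is unique.

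So a regular, cautiously monotonic system that disregards rules with a known consequent or a refuted antecedent contraposes its rules. Proposition 3 shows that there is room for directed rules when only one kind is ignored. We have not classified those systems.

## Appendix A

**Proof of Proposition 1.** A valid argument for the defeat of $r$ supports both $a_r$ and $\neg c_r$. We use this in both directions.

Let $\mathcal E$ be an extension with defeated rules $\Omega$. Suppose that $\bot\in\mathcal E$, and take a minimal valid argument for $\bot$. Since $\Sigma$ is consistent, it has a last rule. A $\succ$-minimal last rule then has a valid argument for its defeat, and so belongs to $\Omega$. Contradiction.

Let $p$ be an atom of $\Sigma$. The hypothesis $p\vee\neg p\leadsto p\wedge\neg\neg p$ applies to the argument consisting of all premises. If it is undefeated, then $p\in\mathcal E$. If it is defeated, then $\neg p\in\mathcal E$. By induction on arguments, no premise or applied consequent contains an atom outside $\Sigma$. Hence $\mathcal E$ is the deductive closure of a case $w$.

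Let $r\in D$ and $w(r)=10$. Then $r\in\Omega$. The valid argument for its defeat shows that $\Sigma\cup\{c_r\}$ is inconsistent with the consequents of some validly applied rules, none of which is below $r$. These rules are not hypotheses, and they have status $11$ in $w$. Hence there is no case $x$ as in the statement.

Conversely, let $w$ satisfy the condition. Let $\Omega$ consist of the rules, and the hypotheses over the atoms of $\Sigma$, that have status $10$ in $w$. By induction, an argument avoiding $\Omega$ supports only consequences of $w$. Every literal of $w$ has such an argument, through a hypothesis with antecedent $p\vee\neg p$. So these arguments support exactly the consequences of $w$, and they can defeat only members of $\Omega$.

They defeat all members of $\Omega$. A hypothesis in $\Omega$ conflicts with the hypotheses that give the literals of $w$. By the condition on $w$, a rule $r\in D\cap\Omega$ conflicts with the premises and the rules $s$ such that $w(s)=11$ and $r\not\succ s$. In both situations the member of $\Omega$ is a $\succ$-minimal last rule. It is the only part of the conflict that is false in $w$, so it remains when the conflict is made minimal. Hence $\Omega$ is a set of defeated rules. $\Box$

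**Proof of Proposition 2.** Let $Y$ be a nonempty proper subset of $X$. Exclusive Or with $\Sigma=\emptyset$, $\varphi=[Y]$, $\psi=[X\setminus Y]$ and $\eta=[f(D,Y)\cup f(D,X\setminus Y)]$ gives (1). Cautious Monotony with $\Sigma=\{[X]\}$, $\varphi=[Y]$ and $\eta=[f(D,X)]$ gives (2).

Conversely, a retained case of $\Sigma\cup\{\varphi\veebar\psi\}$ is a case of one of the two stronger sets of premises, and by (1) it is retained there. This gives Exclusive Or. Adding a believed proposition to $\Sigma$ removes no retained profile, so by (2) no new profile is retained. This gives Cautious Monotony. $\Box$

**Proof of Theorem 1.** Suppose that there is such a system. Consider the following set $X$ of profiles, with indices modulo $4$.
$$
\begin{array}{c|cccc}
 & r_0&r_1&r_2&r_3\\\hline
w_0&10&00&01&11\\
w_1&11&10&00&01\\
w_2&01&11&10&00\\
w_3&00&01&11&10
\end{array}
$$
In $\{w_j,w_{j+1}\}$ all rules other than $r_j$ are idle, and $r_j$ changes from $10$ to $11$. After deleting the idle rules, Preference eliminates $w_j$. By (1), $f(D,X)=\emptyset$. Contradiction. $\Box$

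The proof of Theorem 2 rests on a lemma about ordered sets. Let $P$ be a finite ordered set and let $y,y'\in\mathbb Z^P$. We say that $y'$ *improves* $y$ if there is a $p\in P$ such that $y'(p)>y(p)$, and $p\succ p'$ whenever $y'(p')<y(p')$.

An *embedding* $e:D\to P$ is an injection such that $d\succ d'$ if and only if $e(d)\succ e(d')$. For $\delta\in\mathbb Z^D$, the vector $e\delta\in\mathbb Z^P$ has the value $\delta(d)$ at $e(d)$ and is zero elsewhere.

**Lemma 1.** *Let $d_1,\dots,d_n$ be a listing of $D$. Let $\Delta$ be the set of nonzero vectors in $\{-1,0,1\}^D$ whose first nonzero entry is $-1$. There are a finite ordered set $P$, a nonempty set $Z\subseteq\{-1,0\}^P$, and embeddings $e_z:D\to P$ for $z\in Z$, with the following property. For all $z\in Z$ and $\delta\in\Delta$, some member of $Z$ improves $z+e_z\delta$.*

*Proof.* We use induction on $n$. For $n=0$, take $P=\emptyset$ and let $Z$ contain the empty vector.

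For $n>0$, take two disjoint copies $(P_0,Z_0)$ and $(P_1,Z_1)$ of a solution for $d_2,\dots,d_n$, with no preferences between them. For each $i\in\{0,1\}$ and each downward closed set $J\subseteq P_i$, possibly empty, add a new maximal element $t_{i,J}$. The elements below $t_{i,J}$ are exactly those of $J\cup P_{1-i}$. This defines an ordered set $P$.

Let $Z$ consist of the vectors whose restrictions to $P_0$ and $P_1$ lie in $Z_0$ and $Z_1$, and that have the value $-1$ at exactly one new element and $0$ at the other new elements.

Let $z\in Z$, and let $t$ be the new element with $z(t)=-1$. Choose $i$ such that the first index of $t$ is $1-i$. Then all of $P_i$ is below $t$. On $d_2,\dots,d_n$, let $e_z$ be the embedding into $P_i$ that belongs to $z|_{P_i}$. Let $J$ be the downward closure in $P_i$ of $\{e_z(d)\mid d_1\succ d\}$, and put
$$e_z(d_1)=t',\qquad\text{where } t'=t_{i,J}.$$
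For $d\neq d_1$, transitivity gives $e_z(d)\in J$ if and only if $d_1\succ d$. Moreover, both $d_1$ and $t'$ are maximal. Hence $e_z$ is an embedding. Note that $t'\neq t$.

Let $\delta\in\Delta$ and $y=z+e_z\delta$.

Suppose that $\delta(d_1)=0$. By the induction hypothesis, some member of $Z_i$ improves $y|_{P_i}$. Substituting it for $z|_{P_i}$ in $z$ gives a member of $Z$ that improves $y$.

Suppose that $\delta(d_1)=-1$. Then $y(t)=y(t')=-1$. Let $z'$ agree with $z$, except that $z'(t)=0$ and $z'(t')=-1$. Then $z'\in Z$ and $z'(t)>y(t)$. All other differences between $z'$ and $y$ lie in $P_i$, hence below $t$. So $z'$ improves $y$. $\Box$

For a status $\sigma$, put $\sigma^*=11$ if $\tau(\sigma)=1$, and $\sigma^*=10$ otherwise. Then $\sigma$ and $\sigma^*$ are joined by a path of at most two free edges.

**Proof of Theorem 2.** Suppose that $w\in\mathit{Lex}_\tau(D,X)$ and $w\notin f(D,X)$. Apply Lemma 1 to a listing in which no member of $X$ beats $w$. For $x\in X$, put
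$$\delta_x(d)=\tau(x(d))-\tau(w(d)).$$
By the choice of the listing, $\delta_x\in\Delta\cup\{0\}$.

Let $q=4|X|+2$. Form an ordered set of rules $Q$ by replacing each $p\in P$ with a *block* of $4q$ mutually unranked rules. A rule in block $p$ is preferred to a rule in block $p'$ exactly if $p\succ p'$.

A profile on $Q$ has *level* $y\in\mathbb Z^P$ if, in each block $p$, the statuses $11,01,00,10$ occur respectively
$$q+y(p),\quad q,\quad q,\quad q-y(p)$$
times. Let $U$ be the set of all profiles that have a level of the form $z+e_z\delta$, with $z\in Z$ and $\delta\in\Delta\cup\{0\}$. The entries of these levels lie between $-2$ and $1$, so $U\neq\emptyset$.

We show that every $u\in U$ is eliminated in some subset of $U$ that contains it. By (1) this gives $f(Q,U)=\emptyset$, which contradicts Consistency.

*First suppose that the level $y$ of $u$ is not in $Z$.* Then $y=z+e_z\delta$ for some $z\in Z$ and $\delta\in\Delta$, so some $z'\in Z$ improves $y$. In each block $p$ with $z'(p)>y(p)$, change $z'(p)-y(p)$ rules from $10$ to $11$. In each block with $z'(p)<y(p)$, change $y(p)-z'(p)$ rules from $11$ to $10$. The resulting profile $u'$ has level $z'$, so $u'\in U$.

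The unchanged rules are settled in $\{u,u'\}$. After they are deleted, Preference applies, because $z'$ improves $y$. Hence $u\notin f(Q,\{u,u'\})$.

*Now suppose that $u$ has a level $z\in Z$.* Each status occurs at least $4|X|+1$ times in each block. For each $d\in D$, choose a rule $\hat d$ in block $e_z(d)$ with $u(\hat d)=w(d)$. The rules $\hat d$ form an isomorphic copy of $D$.

Put $u_w=u$. For each $x\in X\setminus\{w\}$, obtain $u_x$ from $u$ by making the following changes in block $e_z(d)$, for each $d\in D$.

1. Change $\hat d$ from $w(d)$ to $x(d)$.
2. For each step $\sigma\to\sigma'$ on the free path from $w(d)^*$ to $w(d)$, change one further rule from $\sigma$ to $\sigma'$.
3. Do the same for each step on the free path from $x(d)$ to $x(d)^*$.

Use a different further rule for each step and for each $x$. At most $4|X|$ further rules are needed in a block, so this is possible.

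On the numbers of occurrences, these changes have the same effect as changing one rule from $w(d)^*$ to $x(d)^*$. Hence $u_x$ has level $z+e_z\delta_x$, and the set $X'=\{u_x\mid x\in X\}$ is contained in $U$.

Each further rule takes just two statuses in $X'$, and these form a free edge. All remaining rules, other than the $\hat d$, are settled in $X'$. We may therefore delete all rules other than the $\hat d$, one at a time. What is left of $(Q,X')$ is a copy of $(D,X)$ in which $u$ corresponds to $w$. Hence $u\notin f(Q,X')$, as required.

Finally, if only $11$ and $10$ occur in $X$, then the paths in steps 2 and 3 are empty. Only settled rules are deleted, so regularity suffices. $\Box$

**Proof of Theorem 3.** Let $w,x\in X$, and let $x$ beat $w$ in every listing. By (1), it suffices to prove that $w\notin f(D,\{w,x\})$.

There is at least one gain. Moreover, every loss $s$ is below a gain. To see this, take a rule $g$, equal or preferred to $s$, that is maximal among the gains and losses. In some listing, only rules preferred to $g$ precede $g$. Since $x$ beats $w$ in that listing, $g$ is a gain.

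Form $D'$ by adding four mutually unranked rules below all rules of $D$. We write their statuses after a semicolon. Write $u\Rightarrow v$ if $u\notin f(D',\{u,v\})$.

Suppose that, from $u$ to $v$, one new rule changes from $10$ to $11$, while every other rule keeps its status or moves along one free edge. Deleting the other rules and applying Preference gives $u\Rightarrow v$. Let $w^*$ and $x^*$ result from applying $*$ to every status of $w$ and $x$. Since the free paths have length at most two, there are profiles $w'$ and $x'$ such that
$$
\begin{aligned}
(w;11,11,10,10)&\Rightarrow(w';11,11,11,10)\Rightarrow(w^*;11,11,11,11),\\
(x^*;10,10,10,10)&\Rightarrow(x';11,10,10,10)\Rightarrow(x;11,11,10,10).
\end{aligned}
$$

We join these two chains. Starting from $(w^*;11,11,11,11)$, take the gains one at a time. At each step, change the gain from $10$ to $11$. In the same step, change from $11$ to $10$ all losses and new rules below it that have not yet been changed. By Preference, each step is an instance of $\Rightarrow$. Every loss and every new rule is below some gain, so we end at $(x^*;10,10,10,10)$.

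Let $Y$ be the set of profiles in the joined chain, and let $u$ and $v$ be its first and last profile. They are distinct, since $w\neq x$. By (1), $f(D',Y)\subseteq\{v\}$. By (2), $f(D',\{u,v\})\subseteq\{v\}$. The four new rules are settled in $\{u,v\}$. Deleting them gives $w\notin f(D,\{w,x\})$. $\Box$

**Proof of Theorem 4.** (a) Both functions commute with order isomorphisms, and both satisfy (1) by definition. In a fixed listing, beating is the lexicographic comparison of the vectors of $\tau$-values. So some profile is unbeaten, which gives Consistency. In the situation of Preference, the gain $r$ precedes all losses in every listing, so both functions eliminate $w$.

A rule that is settled, or idle of an ignored kind, is never a gain or a loss. Every listing of $D$ restricts to a listing of the other rules, and every listing of the other rules extends to one of $D$. Hence both functions ignore such a rule.

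It remains to prove (2). Let $\mathit{Lex}_\tau(D,X)\subseteq Y\subseteq X$. In each listing, the best members of $X$ all lie in $Y$, so they are exactly the best members of $Y$. Hence $\mathit{Lex}_\tau(D,Y)=\mathit{Lex}_\tau(D,X)$. For $\mathit{Opt}_\tau$, beating in every listing is a strict partial order on a finite set. So each eliminated profile is beaten in every listing by a retained one, and (2) follows.

(b) Let the order be an interval order, and let $w\in\mathit{Opt}_\tau(D,X)$. We build a listing one rule at a time, so that no member of $X$ beats $w$ on the part $L$ already listed.

Suppose that $L\neq D$. Let $T$ be the set of members of $X$ that have the same $\tau$-values as $w$ on $L$. Let $M$ be the set of maximal rules of $D\setminus L$. If some $r\in M$ is not a gain for any member of $T$, we append it.

Suppose that there is no such rule. Then $\tau(w(r))=0$ for all $r\in M$. Choose $r\in M$ for which $\{s\mid r\succ s\}$ is largest. Every rule outside $L\cup M$ is below some member of $M$, and therefore below $r$. Take $x\in T$ for which $r$ is a gain. All losses of $x$ lie outside $L\cup M$. Hence $x$ beats $w$ in every listing. Contradiction.

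So the listing can be completed, and $w\in\mathit{Lex}_\tau(D,X)$.

Now suppose that the order is not an interval order. Then there are rules with $r_1\succ s_1$, $r_2\succ s_2$, $r_1\not\succ s_2$ and $r_2\not\succ s_1$. By transitivity they are distinct. Let $w$, $x_1$ and $x_2$ have status $11$ on $\{s_1,s_2\}$, $\{r_1,s_1\}$ and $\{r_2,s_2\}$ respectively, and status $10$ elsewhere. Put $X=\{w,x_1,x_2\}$.

In any listing, the first of the four rules is some $r_i$, and then $x_i$ beats $w$. So $w\notin\mathit{Lex}_\tau(D,X)$. On the other hand, the only gain of $x_i$ is $r_i$, and some listing puts the loss $s_{3-i}$ before it. So $w\in\mathit{Opt}_\tau(D,X)$. $\Box$

**Proof of Corollaries 1–3.** In Corollary 2, the sets of profiles are $\{10,00\}$, $\{00,01\}$ and $\{01,11\}$. Under the corresponding reading, the second profile of each set beats the first. Theorem 3 eliminates the first.

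By Theorems 2–4, the restrictions in Corollary 1 are those of the three functions $\mathit{Lex}_\tau$. They are different, because on each of the three sets just mentioned, exactly one reading eliminates a profile.

In Corollary 3, the profiles are $(11,10)$ if $b$ is true and $(10,00)$ if $b$ is false. By assumption, some listing starts with $b\leadsto c$. Under the reading $a\to c$, the profile $(10,00)$ is unbeaten in that listing. By Theorem 2 it is retained. $\Box$

**Proof of Proposition 3.** For (a) and (b), eliminate $w$ from $X$ if there are $x\in X$ and a rule $r$ such that $w(r)=10$, $x(r)=11$, and $r\succ s$ for every $s$ with $x(s)=10\neq w(s)$.

Condition (1) and Preference are immediate. Such an $x$ beats $w$ in every listing under the reading $a\to c$, so Consistency holds. A rule that is settled, or of kind K or A, can be neither $r$ nor $s$, and is therefore ignored. Nothing is eliminated from $\{10,00\}$. This proves (a).

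Without preferences, $x$ eliminates $w$ exactly if $x$ violates only rules that $w$ violates, and fulfils at least one rule that $w$ violates. This relation is irreflexive and transitive. So (2) holds as in Theorem 4, which proves (b).

For (c), eliminate $w$ if some $x\in X$ makes the same antecedents true as $w$ and beats $w$ in every listing under the reading $a\to c$. This relation is a strict partial order, which gives Consistency, (1) and (2). Preference holds as in Theorem 4. A rule that is settled or of kind A affects neither of the two conditions, and is therefore ignored. Nothing is eliminated from $\{10,00\}$.

In Example 2, the case $x$ violates no rule and is retained. The only other case with the same true antecedents as $w$ gains $r_2$ but loses the preferred rule $r_3$. Hence $w$ is retained as well. $\Box$
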